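\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\key}{\mathrm{key}}

\begin{document}

\title{Instance-Optimal, Variance-Dependent and First-Order Regret\\ for Multi-Pass Streaming Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic bandits with horizon $T$ in which $K$ arms arrive in a stream, the learner makes $B$ passes, and at most $M$ arms are stored. We characterize the attainable regret instance by instance. An explicit condition on the means and variances decides whether a regret budget is feasible. If it is, one algorithm, which is given only the budget, meets it in a randomly ordered stream. If it is not, every algorithm exceeds it on the instance or on an instance that differs in one arm. The two statements match up to polylogarithmic factors in regret and a factor $O(B\log(2B))$ in memory, and they use exactly the same number of passes.

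The characterization gives the first tight variance-dependent and first-order bounds for multi-pass streaming bandits, and these hold in adversarial order too. When the variances sum to at most $V$, the minimax regret with small memory is
\[
\tilde\Theta\Big(\max_{0\le j\le B}\big(T^{2^j}V^{2^j-1}K^{B-j}\big)^{1/(2^{j+1}-1+B-j)}\Big).
\]
The known worst-case exponent $2^B/(2^{B+1}-1)$ and gap-dependent exponent $1/(B+1)$ are the two ends of this family. Matching the centralized rate can require $\Omega(\log T/\log\log T)$ passes, and unequal variances make regret fall polynomially with memory. Finally, adapting to an unknown loss of the optimal arm costs exactly one pass.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a stochastic multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and competes with the arm of highest mean. Classical algorithms need constant access to every arm. This is impractical for a large catalogue of advertisements or products. In the streaming model the arms therefore arrive one at a time, only $M$ of them can be stored, and a discarded arm is unavailable until the next of $B$ passes \cite{LSPY18,AW20,MPK21,AKP22}.

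The worst case of this model is well understood. Write $\alpha_B=2^B/(2^{B+1}-1)$. Agarwal, Khanna and Patil \cite{AKP22} showed that the regret grows as $T^{\alpha_B}$. Subsequent work identified the rate $\tilde\Theta(K^{1-\alpha_B}T^{\alpha_B})$ for small memory \cite{Wang23,LZWL23,HYZ24}. Two conclusions are usually drawn: $\log\log T$ passes recover the centralized regret, and additional memory is useless until it is nearly linear in $K$.

The motivating applications are far from this worst case. Clicks are rare, and different arms have very different variances. Centralized algorithms exploit such features through variance-dependent and first-order bounds \cite{AMS09,AAGO06}. For multi-pass streams, the available instance-dependent results are the upper bound $\tilde O((B+T^{1/(B+1)})\sum_x1/\Delta_x)$ of \cite{AKP22} and the lower bound $\Omega(T^{1/(B+1)}\sum_x\mu^*/\Delta_x)$, on some instances, stated by Li, Zhang, Wang and Li \cite{LZWL23}. Here $\mu^*$ is the highest mean and $\Delta_x$ is the gap of arm $x$.

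The paper \cite{LZWL23} is our starting point. It views a $B$-pass learner as solving $B$ successive $\epsilon$-optimal arm identification problems, and it raises the question of how pulls should be divided among the passes. Its argument treats learners that fix one accuracy per pass, and it extends to other learners only informally. We prove that a suitable form of this reduction is necessary and sufficient on individual instances, and we give a rule that finds the accuracies from the data.

\begin{table}[t]
\centering
\caption{Regret with $B$ passes, omitting polylogarithmic factors. Every entry has an upper and a lower bound. Our minimax lower bounds assume $B(M+\log B)\le cK$ for a small constant $c$. The quantity $V_M$ is the total variance without the $M$ noisiest arms, and $L^*=T(1-\mu^*)$. Where $M$ matters, the two bounds differ by a factor $O(B\log(2B))$ in memory.}
\label{tab:results}
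\vspace{0.08in}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Instances} & \textbf{Regret} & \textbf{Reference}\\ \hline
Worst case, small memory & $K^{1-\alpha_B}T^{\alpha_B}$ & \cite{AKP22,LZWL23,HYZ24}\\ \hline
One regular instance, random order & Definition \ref{def:feasible} & Theorems \ref{the:lower}, \ref{the:upper}\\ \hline
Total variance at most $V$ & $\Phi_B(V)$, see \eqref{eq:Phi} & Theorem \ref{the:variance}\\ \hline
Given variance profile & $\sqrt{VT}+\Phi_B(V_M)$ & Theorem \ref{the:variance}\\ \hline
$L^*\le L$ with $L$ known & $K^{1-\alpha_B}L^{\alpha_B}$ & Theorem \ref{the:first}\\ \hline
All $L^*$ simultaneously & $K+K^{1-\alpha_{B-1}}(L^*)^{\alpha_{B-1}}$ & Theorem \ref{the:first}\\ \hline
\end{tabular}
\end{table}

\paragraph{Our Contributions.}
Our main result is the pair of Theorems \ref{the:lower} and \ref{the:upper}. Suppose that some $B$-pass algorithm, possibly designed for an instance $\nu$, has regret at most $R$ on $\nu$ and on its one-arm modifications. Then our algorithm, which knows $R$ and nothing about $\nu$, has regret $\tilde O(R)$ on $\nu$ with the same $B$ passes. The budget $R$ may also be a function of the optimal mean. This holds in random order, and we show that no such theorem holds in adversarial order (Proposition \ref{prop:order}).

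For the natural instance classes in Table \ref{tab:results}, a variant of the algorithm is optimal in every order. To our knowledge, the following consequences are new.
\begin{enumerate}
\item With bounded total variance, the minimax regret has $B+1$ regimes. Their exponents in $T$ run from $1/(B+1)$ to $\alpha_B$.
\item Both conclusions drawn from the worst case fail. The centralized variance-dependent rate can require $\Omega(\log T/\log\log T)$ passes. For power-law variances, regret decreases polynomially in $M$ throughout the sublinear range.
\item The best first-order exponent is $\alpha_B$ when the optimal loss is known, and $\alpha_{B-1}$ when it is unknown.
\end{enumerate}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $\mathrm{TV}$ denotes total variation distance. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides a fixed power of $\log T$.

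\section{Problem Setup}
\label{sec:problem}

Let $T\ge K\ge2$ and $1\le B\le\log_2T$. An instance $\nu$ assigns to each arm $x\in\mathcal K=[K]$ a reward distribution $\nu_x$ on $[0,1]$, with mean $\mu_x$ and variance $\sigma_x^2\le\mu_x(1-\mu_x)$. Rewards are independent. Let $\mu^*=\max_x\mu_x$ and $\Delta_x=\mu^*-\mu_x$. An algorithm $\mathcal A$ that pulls $x_1,\dots,x_T$ has $\textnormal{Regret}(\mathcal A)=\E\sum_t\Delta_{x_t}$.

Each pass presents all $K$ arms. Reading an arm takes no round. The algorithm stores at most $M$ arms and pulls only stored arms. In \emph{random order}, one uniformly random permutation is used for all passes. In \emph{adversarial order}, the permutations are arbitrary and may differ between passes. Our lower bounds let the algorithm see arm labels and remember its whole history. Our algorithm keeps $O(\log T)$ numbers per memory slot.

The upper bound holds for all reward distributions. The lower bound holds for \emph{regular} instances, in which each arm is Bernoulli or has mean at most $3/4$.

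\paragraph{Budgets.}
A \emph{budget} is a function $R:(0,1]\to[K,\infty)$ such that $R(\theta)/\theta$ is nonincreasing. It allows regret $R(\theta)$ on an instance with optimal mean $\theta$. Constants, nonincreasing functions, and $K+\rho\sqrt\theta$ are examples. For every $z\ge0$,
\begin{equation}
\label{eq:mono}
\frac{\theta-z}{R(\theta)}=\Big(1-\frac z\theta\Big)\frac{\theta}{R(\theta)}\quad\text{is nondecreasing in $\theta$ for }\theta\ge z .
\end{equation}

\paragraph{Feasibility.}
Fix an instance with $0<\mu^*<1$. Estimating $\mu_x$ to accuracy $d$ takes about
\[
n_x(d)=\frac{\sigma_x^2}{d^2}+\frac1d
\]
pulls. The second term is the time needed to rule out rare rewards. For $\mu^*<\theta'\le\theta\le1$, define
\[
c_x(\theta,\theta')=(\theta-\mu_x)\,n_x(\theta'-\mu_x).
\]
This is the regret risked in certifying $\mu_x\le\theta'$ while an arm of mean $\theta$ may be waiting elsewhere in the stream. Let $C_m(\theta,\theta')$ be the sum of these costs with the $m$ largest omitted. The omitted arms are the ones that a learner can store and examine later.

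\begin{definition}
\label{def:feasible}
A budget $R$ is \emph{$(B,m)$-feasible} for $\nu$ if there are $0\le b\le B$ and $1=\theta_0\ge\theta_1\ge\dots\ge\theta_b>\mu^*$ such that
\begin{align}
C_m(\theta_{p-1},\theta_p)&\le R(\theta_{p-1})\qquad\text{for all }p\in[b],\tag{F1}\label{F1}\\
T(\theta_b-\mu^*)&\le R(\theta_b),\tag{F2}\label{F2}\\
\sum_{x:\,\Delta_x>R(\mu^*)/T}\sigma_x^2/\Delta_x&\le R(\mu^*).\tag{F3}\label{F3}
\end{align}
\end{definition}

Condition \eqref{F1} says that pass $p$ can afford to lower an upper bound on $\mu^*$ from $\theta_{p-1}$ to $\theta_p$. Condition \eqref{F2} says that the final accuracy suffices. Condition \eqref{F3} is the usual centralized variance-dependent bound.

For adversarial order we use a larger cost. With $\epsilon=\theta-\mu^*$ and $\epsilon'=\theta'-\mu^*$, put
\begin{equation}
\label{eq:strong}
\bar c_x(\theta,\theta')=(\theta-\mu_x)\,n_x\Big(\frac{\epsilon'}{\epsilon}(\theta-\mu_x)\Big)
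=\epsilon\Big(\frac{\sigma_x^2}{\epsilon'^2}\cdot\frac{\epsilon}{\Delta_x+\epsilon}+\frac1{\epsilon'}\Big).
\end{equation}
We call $R$ \emph{strongly $(B,m)$-feasible} if Definition \ref{def:feasible} holds with $\bar c_x$ in place of $c_x$. We have $\bar c_x\ge c_x$, with equality when $\Delta_x=0$.

\section{Instance-Dependent Lower Bound}
\label{sec:lower}

An algorithm designed for one instance has no regret on it, so a lower bound must involve nearby instances. Let $\mathcal N(\nu)$ consist of $\nu$ and all instances obtained by replacing one arm with a distribution of mean greater than $\mu^*$. Set
\begin{equation}
\label{eq:constants}
q=B+1,\qquad \eta=\frac1{192q^2},\qquad \Gamma=\frac{32}{\eta^4},\qquad m^*=\big\lceil64q\big(M+\ln(8q^2)\big)\big\rceil .
\end{equation}
Thus $\Gamma=O(B^8)$ and $m^*=O(B(M+\log B))$.

\begin{theorem}
\label{the:lower}
Let $\nu$ be a regular instance with $0<\mu^*<1$, and let $R$ be a budget. Suppose that a $B$-pass algorithm storing $M$ arms has, in random order, regret at most $R(\mu^*(\nu'))$ on every $\nu'\in\mathcal N(\nu)$. Then $\Gamma R$ is $(B,m^*)$-feasible for $\nu$.
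\end{theorem}

For fixed $B$, the theorem loses only constant factors. We outline the argument here and prove it in Appendix \ref{app:lower}. The statistical ingredient is a two-point bound.

\begin{lemma}
\label{lem:perturb}
Let $x$ be an arm of a regular instance and let $0<d\le1-\mu_x$. There is a distribution $\nu_x'$ on $[0,1]$ with mean $\mu_x+d$ such that $\mathrm{TV}(\nu_x^{\otimes k},\nu_x'^{\otimes k})\le\sqrt{8k/n_x(d)}$ for all $k\ge0$.
\end{lemma}

We examine a single run on $\nu$. For each level $\theta>\mu^*$, consider the clock $\sum_{i\le t}(\theta-\mu_{x_i})$. It measures the regret that the run would have incurred if some neglected arm had mean $\theta$. By Lemma \ref{lem:perturb}, almost every arm must receive about $n_x(\theta-\mu_x)$ pulls before this clock greatly exceeds $R(\theta)$.

If no chain satisfies \eqref{F1} and \eqref{F2}, we obtain $B+1$ levels whose deadlines cut the run into $B+1$ epochs. The pulls due at one deadline are too expensive to make before the previous deadline. Hence, under a suitable weighting, almost all arms are pulled in every epoch. Each epoch then needs almost a full pass, and $B$ passes are too few.

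\section{Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{the:upper}
Given $K,T,B$, an integer $0\le m\le K$ and a budget $R$, Algorithm \ref{alg:main} makes $B$ passes and stores at most $2m+2$ arms and $O((m+1)\log T)$ numbers. On an instance $\nu$ with $0<\mu^*<1$, it satisfies
\[
\textnormal{Regret}(\mathcal A)=O(B\log^3T)\cdot R(\mu^*)
\]
in each of the following cases:
\begin{enumerate}
\item it uses Rule I, the order is random, and $R$ is $(B,m)$-feasible for $\nu$;
\item it uses Rule II, the order is adversarial, and $R$ is strongly $(B,m)$-feasible for $\nu$.
\end{enumerate}
\end{theorem}

Running the algorithm with budget $\Gamma R$ and $m=\min\{m^*,K\}$ gives instance optimality.

\begin{corollary}
\label{cor:optimal}
Under the hypothesis of Theorem \ref{the:lower}, an algorithm that depends only on $K,T,B,M$ and $R$ has regret $\tilde O(R(\mu^*))$ on $\nu$ in random order. It makes $B$ passes and stores $O(B(M+\log B))$ arms.
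\end{corollary}

The algorithm and its analysis appear in Appendix \ref{app:upper}. The difficulty is that the right level $\theta_p$ depends on arms that have not arrived yet. Label each possible pull by the upper confidence bound of its arm just before that pull. A centralized optimistic algorithm makes pulls in decreasing order of label, until its budget is spent. Our algorithm makes a pull if it would fit within the budget \emph{among the arms seen so far}. In random order, the $i$-th arm takes an expected $1/i$ share of that budget, so a pass overspends by only a factor $O(\log K)$. A small weighted sample of labels suffices to track the cutoff. Arms that are too expensive to finish are stored until the end of the pass.

The random order in Corollary \ref{cor:optimal} is necessary, as we prove in Appendix \ref{app:order}.

\begin{proposition}
\label{prop:order}
Let $K=4MJ+1$ for an integer $J\ge1$, and let $T$ be sufficiently large. There is a class of Bernoulli instances for which a constant budget $O(M^{1/3}T^{2/3})$ is always $(1,0)$-feasible, while every one-pass algorithm storing $M$ arms has regret $\Omega(K^{1/3}T^{2/3})$ on some member in some order.
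\end{proposition}

\section{Variance-Dependent and First-Order Bounds}
\label{sec:classes}

We now solve the feasibility conditions for specific classes. All upper bounds in this section hold in adversarial order, and all lower bounds hold in random order. The proofs are in Appendix \ref{app:classes}. With the convention $0^0=1$, define
\begin{equation}
\label{eq:Phi}
\Phi_B(W)=\max_{0\le j\le B}\Big(T^{2^j}\,W^{2^j-1}\,K^{B-j}\Big)^{\frac1{2^{j+1}-1+B-j}} .
\end{equation}

\begin{theorem}
\label{the:variance}
\begin{enumerate}
\item Given $m$ and $V\ge W\ge0$, there is a $B$-pass algorithm storing $2m+2$ arms with regret $O(B\log^3T)(\sqrt{VT}+\Phi_B(W))$ on every instance whose variances sum to at most $V$, and to at most $W$ once the $m$ largest are omitted.
\item Let $\frac14=v_1=v_2\ge v_3\ge\dots\ge v_K\ge0$, and put $V_i=\sum_{k>i}v_k$ and $V=V_0$. If $m^*\le K/2$, every $B$-pass algorithm storing $M$ arms has regret $\Omega(B^{-8})(\sqrt{VT}+\Phi_B(V_{m^*+1}))$ on some instance whose $i$-th largest variance is at most $v_i$ for all $i$.
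\end{enumerate}
\end{theorem}

\paragraph{The regimes.}
Let $1\le V\le K/4$, $M\ge2$ and $m^*\le K/2$. Take $m=0$ in the first part, and $v_i=V/(2K)$ for $i\ge3$ in the second. The minimax regret for total variance at most $V$ is then $\tilde\Theta(\Phi_B(V))$. In regime $j$, the first $B-j$ passes are limited by rare rewards and the last $j$ by variance. The term $j=B$ is $V^{1-\alpha_B}T^{\alpha_B}$, and the term $j=0$ is $K(T/K)^{1/(B+1)}$. For example,
\[
\Phi_2(V)=\max\big\{K^{2/3}T^{1/3},\ (KV)^{1/4}T^{1/2},\ V^{3/7}T^{4/7}\big\}.
\]
For $V=1$, the transitions occur at $T=K^{5/2}$ and $T=K^{7/2}$.

\paragraph{Passes.}
For $V=1$ and $T=K^2$, the centralized regret is $\tilde O(K)$ \cite{AMS09}, while the streaming regret is $\Omega(B^{-8}K^{1+1/(B+1)})$. A polylogarithmic overhead therefore needs $B=\Omega(\log T/\log\log T)$.

\paragraph{Memory.}
Let $v_i=\Theta(i^{-a})$ for a fixed $a>1$, let $m^*\le K/2$, and let $T$ be large enough that the term $j=B$ dominates. The minimax regret is then $\tilde\Theta(M^{-(a-1)(1-\alpha_B)}T^{\alpha_B})$.

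\medskip
We next consider bounds in terms of the optimal loss $L^*=T(1-\mu^*)$ and the optimal reward. Note that $\alpha_0=1$.

\begin{theorem}
\label{the:first}
Let $K\le L\le T/2$. Each of the following is achieved, up to a factor $O(B\log^3T)$, by a $B$-pass algorithm storing two arms:
\begin{enumerate}
\item[(a)] regret $K^{1-\alpha_B}L^{\alpha_B}$ on all instances with $L^*\le L$;
\item[(b)] regret $K+K^{1-\alpha_{B-1}}(L^*)^{\alpha_{B-1}}$ on all instances;
\item[(c)] regret $K+\sqrt{\mu^*}\,K^{1-\alpha_B}T^{\alpha_B}$ on all instances.
\end{enumerate}
Conversely, let $m^*\le K/2$ and $K\le R_0\le R_1$. If a $B$-pass algorithm storing $M$ arms has regret at most $R_0$ whenever $L^*=0$ and at most $R_1$ whenever $L^*\le L$, then
\begin{equation}
\label{eq:tradeoff}
\Big(\frac{R_1}K\Big)^{2-2^{1-B}}\Big(\frac{R_0}K\Big)^{2^{-B}}\ge\frac{L}{4\Gamma^2K}.
\end{equation}
\end{theorem}

Setting $R_0=R_1$ in \eqref{eq:tradeoff} shows that (a) is tight. Setting $R_0=\tilde O(K)$ shows that the exponent in (b) is tight. Adaptation to $L^*$ thus costs exactly one pass. It also follows that no algorithm meets all feasible budgets at once, so the budget cannot be removed from the input of Theorem \ref{the:upper}.

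\section{Related work}
\label{sec:related}

\paragraph{Streaming Bandits.}
Liau et al.\ \cite{LSPY18} obtained near-optimal gap-dependent regret with constant space and logarithmically many passes. For one pass, worst-case bounds appear in \cite{MPK21,Wang23}, and gap-dependent trade-offs in \cite{YZZ25}. The multi-pass papers closest to ours are \cite{AKP22,LZWL23,HYZ24}. We take the idea of one accuracy level per pass from them, and the idea of allocating pulls by optimizing over these levels from \cite{LZWL23}. None of their theorems is used in our proofs. He, Ye and Zhang \cite{HYZ24} also use a likelihood argument. They determine the worst-case regret when $M$ is close to $K$, a range that our lower bound does not cover. Recent work treats sliding windows \cite{BWWZ26} and joint limits on memory and batches \cite{HLZH26}.

\paragraph{Pure Exploration Setting.}
Streaming identification of a near-optimal arm is studied in \cite{AW20,JHTX21}, and obstacles to instance-sensitive sample complexity in one pass are proved in \cite{AW22}. Continuing with a candidate only while it ranks well among those seen so far is also the principle of asynchronous successive halving \cite{ASHA20}. Our $1/i$ estimate is a standard backwards analysis \cite{Seidel93}.

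\paragraph{Centralized and Batched Bandits.}
Empirical Bernstein intervals and the bound behind \eqref{F3} are due to \cite{AMS09}. First-order bandit bounds go back to \cite{AAGO06}. Changing one arm is the method of Lai and Robbins \cite{LR85}, and comparison with procedures designed for a neighborhood of the instance is the local minimax viewpoint; see \cite{CL15}. The two extreme exponents in \eqref{eq:Phi} also arise from the minimax and geometric grids of batched bandits \cite{PRCS16,GHRZ19}.

\section{Discussion and Conclusion}
\label{sec:conclusion}

The regret attainable in a stream is governed by a chain of upper bounds on the optimal mean. Each pass adds one link, and memory removes the most expensive arms from the cost of that link.

Our results have three limitations. The regret bounds differ by polylogarithmic factors, so they do not decide whether the doubly logarithmic separation stated in \cite{LZWL23} holds. The two directions differ by a factor $O(B\log(2B))$ in memory. Finally, the lower bound excludes non-Bernoulli arms with mean above $3/4$. For adversarial order, Proposition \ref{prop:order} shows that an instance-wise characterization must take a different form, and we leave this open.

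\appendix

\section{Proof of Instance-Dependent Lower Bound}
\label{app:lower}

Let $N_x(t)$ be the number of pulls of $x$ in the first $t$ rounds. We draw the successive rewards of each arm in advance. If an event depends on the rewards of $x$ only through the first $k$, then replacing $\nu_x$ by $\nu_x'$ changes its probability by at most $\mathrm{TV}(\nu_x^{\otimes k},\nu_x'^{\otimes k})$.

\subsection{Proof of Lemma \ref{lem:perturb}}

Let $A=\int\sqrt{d\nu_x\,d\nu_x'}$ be the Hellinger affinity. The standard comparison with total variation gives
\[
\mathrm{TV}(\nu_x^{\otimes k},\nu_x'^{\otimes k})\le\sqrt{1-A^{2k}}\le\sqrt{k(1-A^2)}.
\]
It therefore suffices to arrange $1-A^2\le8/n_x(d)$.

Suppose that $\sigma_x^2\ge d$. Give $\nu_x'$ the density $1+h$ with respect to $\nu_x$, where $h(r)=d(r-\mu_x)/\sigma_x^2\in[-1,1]$. Its mean is $\mu_x+d$. From $\sqrt{1+h}\ge1+h/2-h^2/2$ we get $A\ge1-d^2/(2\sigma_x^2)$. Hence $1-A^2\le d^2/\sigma_x^2\le2/n_x(d)$.

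Suppose that $\sigma_x^2<d$, so that $d\le2/n_x(d)$. If $\nu_x$ is Bernoulli, take the Bernoulli distribution of mean $\mu_x+d$. Then $A\ge1-d$ and $1-A^2\le2d$. If $\mu_x\le3/4$, mix $\nu_x$ with a point mass at $1$ of weight $d/(1-\mu_x)\le4d$. Then $1-A^2\le4d$. \qed

\subsection{Proof of Theorem \ref{the:lower}}

Write $m=m^*$ and $R^*=R(\mu^*)$. Probabilities refer to $\nu$ unless stated otherwise.

\paragraph{Step 1: condition \eqref{F3}.}
Arms with $\sigma_x^2<2\Delta_x$ contribute at most $2K$ to the sum. Take an arm with $\sigma_x^2\ge2\Delta_x$ and $\Delta_x>\Gamma R^*/T$. Apply Lemma \ref{lem:perturb} with $d=2\Delta_x\le\sigma_x^2\le1-\mu_x$. The new optimal mean is $\mu^*+\Delta_x\le2\mu^*$, so the regret on the new instance is at most $2R^*$. Every other arm has gap at least $\Delta_x$ there. Thus $N_x(T)\le T/2$ has probability at most $4/\Gamma\le1/4$ on the new instance.

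With $k=\lfloor n_x(d)/128\rfloor$, the lemma gives $\Prob[N_x(T)\le\min\{k,T/2\}]\le1/2$. The regret bound on $\nu$ gives $\Prob[N_x(T)>T/2]\le1/4$. Hence $\Prob[N_x(T)>k]\ge1/4$ and $\E N_x(T)\ge\sigma_x^2/(2048\Delta_x^2)$. Multiplying by $\Delta_x$ and summing, we obtain
\[
\sum_{x:\,\Delta_x>\Gamma R^*/T}\sigma_x^2/\Delta_x\le2048R^*+2K\le\Gamma R^* .
\]

\paragraph{Step 2: a greedy chain.}
Start from $\theta_0=1$. Stop at $\theta_{p-1}$ if $T(\theta_{p-1}-\mu^*)\le\Gamma R(\theta_{p-1})$. Otherwise, let $\theta_p$ be the smallest $\theta\in[\mu^*+1/T,\theta_{p-1}]$ with $C_m(\theta_{p-1},\theta)\le\Gamma R(\theta_{p-1})$.

The function $C_m(\theta_{p-1},\cdot)$ is continuous, and the choice $\theta=\theta_{p-1}$ qualifies. For $p=1$ this is because $c_x(1,1)\le2$. For $p\ge2$ it follows from \eqref{eq:mono}, since
\[
\frac{C_m(\theta_{p-1},\theta_{p-1})}{R(\theta_{p-1})}\le\frac{C_m(\theta_{p-2},\theta_{p-1})}{R(\theta_{p-2})}\le\Gamma .
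\]
So $\theta_p$ is well defined.

If the construction stops at some $\theta_b$ with $b\le B$, the theorem is proved. Assume that it does not. Then no $\theta_p$ with $p\le B$ equals $\mu^*+1/T$, and continuity gives
\begin{equation}
\label{eq:chain}
C_m(\theta_{p-1},\theta_p)=\Gamma R(\theta_{p-1})\quad(1\le p\le B),\qquad T(\theta_p-\mu^*)>\Gamma R(\theta_p)\quad(0\le p\le B).
\end{equation}
In particular $K>m$. We will derive a contradiction.

\paragraph{Step 3: deadlines.}
For $0\le p\le B$, define
\[
G_p(t)=\sum_{i\le t}(\theta_p-\mu_{x_i}),\qquad t_p=\min\{t:G_p(t)\ge2R(\theta_p)/\eta\},
\]
and put $t_{-1}=0$. The means here are always those of $\nu$, so these quantities are functions of the sequence of pulls. By \eqref{eq:chain} we have $t_p\le T$, and by \eqref{eq:mono} we have $t_{p-1}\le t_p$. \emph{Epoch $p$} consists of the rounds in $(t_{p-1},t_p]$, each with the reads that precede its pull.

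Let $k_{x,p}=\lfloor\eta^2n_x(\theta_p-\mu_x)/8\rfloor$. Let $\mathcal E_{x,p}$ be the event that $N_x(t_p)\le k_{x,p}$ and that arms other than $x$ contribute at least half of $G_p(t_p)$. Raise the mean of $x$ to $\theta_p$ by Lemma \ref{lem:perturb}. On the resulting instance, $\mathcal E_{x,p}$ implies that the gaps of the pulled arms sum to at least $R(\theta_p)/\eta$, so it has probability at most $\eta$. The event depends only on the first $k_{x,p}$ rewards of $x$ and on the other randomness. Therefore
\begin{equation}
\label{eq:late}
\Prob[\mathcal E_{x,p}]\le2\eta .
\end{equation}

\paragraph{Step 4: most arms are pulled in each epoch.}
We define deterministic probability vectors $\boldsymbol w^0,\dots,\boldsymbol w^B$ on $\mathcal K$. Let $\boldsymbol w^0$ be uniform. For $p\ge1$, truncate the costs $c_x(\theta_{p-1},\theta_p)$ at their $m$-th largest value and normalize. The normalizer is at least $m$ times the truncation level, and at least $C_m(\theta_{p-1},\theta_p)$. Hence
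\begin{equation}
\label{eq:weights}
w^p_x\le\frac1m\quad(p\ge0),\qquad w^p_x\le\frac{c_x(\theta_{p-1},\theta_p)}{\Gamma R(\theta_{p-1})}\quad(p\ge1).
\end{equation}

Call $x$ \emph{prepaid} for epoch $p$ if $N_x(t_{p-1})>k_{x,p}$. No arm is prepaid for epoch $0$. For $p\ge1$, a prepaid arm contributes at least $\eta^2c_x(\theta_{p-1},\theta_p)/8$ to
\[
G_{p-1}(t_{p-1})\le2R(\theta_{p-1})/\eta+1\le4R(\theta_{p-1})/\eta .
\]
By \eqref{eq:weights}, the prepaid arms have total $\boldsymbol w^p$-weight at most $32/(\eta^3\Gamma)=\eta$.

An arm that is not pulled in epoch $p$ is prepaid, or satisfies $\mathcal E_{x,p}$, or contributes more than half of $G_p(t_p)$. At most one arm is of the last kind. Therefore
\begin{equation}
\label{eq:unpulled}
\sum_{x\text{ not pulled in epoch }p}w^p_x\le\frac1m+Y_p,\qquad\text{where } Y_p=\eta+\sum_xw_x^p\mathbf 1[\mathcal E_{x,p}] .
\end{equation}
By \eqref{eq:late}, $\E Y_p\le3\eta$. By Markov's inequality, with probability at least $1-96q^2\eta=1/2$ we have $Y_p<1/(32q)$ for all $p$.

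\paragraph{Step 5: counting reads.}
Regard the $K$ stream positions as a cycle. Split it into $4q$ consecutive blocks, each of size between $K/(8q)$ and $K/(2q)$. This is possible because $K>m\ge64q$. The $\boldsymbol w^p$-weight of a block is a sum of terms in $[0,1/m]$ sampled without replacement, and its mean is at least $1/(8q)$. Chernoff's bound applies to such sums, since their moment generating functions are at most those for sampling with replacement \cite[Theorem 4]{Hoe63}. The weight is thus below $1/(16q)$ with probability at most $e^{-m/(64q)}<1/(8q^2)$. There are $4q^2$ pairs of a block and an epoch. So there is a run in which every block has weight at least $1/(16q)$ under every $\boldsymbol w^p$, and every $Y_p$ is below $1/(32q)$.

This run makes at most $BK$ reads, so some epoch $p$ makes at most $BK/q=K-K/q$. The positions that it does not read form an arc of length at least $K/q$, which contains a whole block. At most $M$ arms of this block are stored when the epoch begins, and its other arms cannot be pulled in the epoch. Now \eqref{eq:unpulled} gives
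\[
\frac1{16q}-\frac Mm<\frac1m+\frac1{32q}.
\]
This contradicts $m\ge64qM\ge32q(M+1)$. \qed

\subsection{Proof of Proposition \ref{prop:order}}
\label{app:order}

Take the Bernoulli instances with $0<\mu^*<1$ in which at most $4M$ arms have gap below $1/(4J)$. Let $\delta=(M/T)^{1/3}$. If $1-\mu^*\le\delta$, use $b=0$. Otherwise use $\theta_1=\mu^*+\delta$, for which $C_0(1,\theta_1)\le8M/\delta^2+32KJ^2$. For a constant budget $R$, the sum in \eqref{F3} is at most $MT/R+KJ$. So a budget $O(M^{1/3}T^{2/3})$ is feasible for large $T$.

Suppose that a one-pass algorithm has regret at most $R$ on this class in every order. We may assume that $R\ge\sqrt T$ and $\epsilon:=8R/T\le1/4$. Present $J$ blocks of $4M$ arms, where block $j$ has mean $1/4+j/(4J)$, followed by one arm of mean $3/4$. For $x$ in block $j$, let $k_x=\lfloor n_x(\epsilon)/512\rfloor\le T/2$. Let $\mathcal E_x$ be the event that the first arm after block $j$ is read, and that $x$ has by then been discarded after at most $k_x$ pulls.

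Raise the mean of $x$ by $\epsilon$ and give mean zero to all arms after block $j$. The instance stays in the class, and on $\mathcal E_x$ the gaps sum to at least $\epsilon T/2=4R$. Thus $\mathcal E_x$ has probability at most $1/4$ there. The event does not depend on the rewards of the later arms, and the construction in Lemma \ref{lem:perturb} keeps a Bernoulli arm Bernoulli. So $\mathcal E_x$ has probability at most $3/8$ on the original instance.

On the original instance, the last arm is read with probability at least $1-4R/T\ge7/8$. In that case at least $3M$ arms of each block were discarded by the time the next arm after the block was read. So each block has, in expectation, at least $\frac78\cdot3M-\frac38\cdot4M\ge M$ arms with more than $k_x$ pulls. Each such arm costs $\Omega(\epsilon^{-2})$. Hence $R=\Omega(KT^2/R^2)$. \qed

\section{Algorithm and Proof of Upper Bound}
\label{app:upper}

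\subsection{Algorithm Description}

Let $\Lambda=\lceil6\ln T\rceil$ and $s=(2m+1)\Lambda$. The algorithm maintains a \emph{ceiling} $U$, which is an upper confidence bound on $\mu^*$. In every pass, each arm $x$ starts with fresh statistics and the interval $[l_x,u_x]=[0,U]$. After its $n$-th pull in the pass, let $\bar r_n$ be the mean of these $n$ rewards and let $\hat\sigma_n^2$ be their average squared deviation from $\bar r_n$. Update
\[
e_n=\sqrt{\frac{2\hat\sigma_n^2\Lambda}n}+\frac{3\Lambda}n,\qquad l_x\leftarrow\max\{l_x,\bar r_n-e_n\},\qquad u_x\leftarrow\min\{u_x,\bar r_n+2e_n\}.
\]
One memory slot holds the \emph{champion} $y$, the arm with the largest lower bound produced by any pull so far. Arms are compared through a key, defined by one of two rules.
\begin{itemize}
\item \textbf{Rule I:} $\key(x)=u_x$.
\item \textbf{Rule II:} $\key(x)$ is the smallest $\kappa\in\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$ with $u_x\le(1-\kappa)l_x+\kappa U$.
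\end{itemize}
Under both rules the key is positive, and it does not increase while the stream is being scanned. The algorithm halts as soon as $T$ pulls have been made.

\begin{algorithm}[ht]
\caption{Multi-Pass Budgeted Optimism}
\label{alg:main}
{\bfseries Input:} $K,T,B,m$, a budget $R$, and Rule I or Rule II
\begin{algorithmic}[1]
\STATE $U\leftarrow1$
\FOR{$p=1,\dots,B$}
\STATE $\mathcal P\leftarrow\emptyset$; $Q\leftarrow$ a list of $s$ zeros; throughout, $\beta$ denotes the current minimum of $Q$
\FOR{each arm $x$ read from the stream}
\WHILE{$\key(x)>\beta$ and $x$ has fewer than $\Lambda$ marks in this pass}
\STATE With probability $\pi=\dfrac{(m+1)(U-l_x)_+}{2^{15}\Lambda R(U)}$, give $x$ a mark and replace a smallest entry of $Q$ by $\key(x)$
\STATE Pull $x$ and update \hfill (\emph{scan pull})
\ENDWHILE
\STATE Add $x$ to $\mathcal P$, then discard from $\mathcal P$ every arm with key at most $\beta$
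\ENDFOR
\STATE Rule I: $U\leftarrow\beta$. Rule II: $U\leftarrow$ the largest $u_x$ of an arm discarded in this pass, or $0$ if there is none
\WHILE{some $x\in\mathcal P$ has $u_x>U$}
\STATE Pull an arm of $\mathcal P$ with the largest $u_x$ and update \hfill (\emph{deferred pull})
\ENDWHILE
\ENDFOR
\STATE Pull the champion $y$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

Since $m\le K\le R(U)$, we have $\pi\le1$. The \emph{value} of a mark is the key recorded with it. Thus $\beta$ is the $s$-th largest value so far in the pass, or zero if there are fewer than $s$ marks.

An arm that remains in $\mathcal P$ has $\Lambda$ marks, all of value above $\beta$. Fewer than $s$ marks have such a value, so at most $2m$ arms remain. With the current arm and the champion, at most $2m+2$ arms are stored.

The ceiling never increases. At the end of a completed pass, the last upper bound of every arm satisfies
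\begin{equation}
\label{eq:end}
0<u_x\le U .
\end{equation}

\subsection{Theoretical Analysis}

For each pass and arm, draw in advance $T$ rewards and $T$ independent uniform variables that decide the marks. Write $R^*=R(\mu^*)$, and fix an optimal arm $x^*$.

\begin{fact}[{\cite[Theorem 1]{AMS09}}]
\label{fact:bernstein}
For $n$ independent samples from a distribution on $[0,1]$ with mean $\mu$, we have $|\bar r_n-\mu|\le e_n$ with probability at least $1-3e^{-\Lambda}$.
\end{fact}

A variable $Z\in[0,1]$ satisfies $\E e^Z\le e^{2\E Z}$. Apply this to the squared deviations from $\mu_x$ and use Markov's inequality. It follows that $\hat\sigma_n^2\le2\sigma_x^2+\Lambda/n$ with probability at least $1-e^{-\Lambda}$. So, with probability at least $1-4T^{-3}$, all passes, all arms and all $n\le T$ satisfy
\[
|\bar r_n-\mu_x|\le e_n\le\bar e_n:=2\sigma_x\sqrt{\Lambda/n}+5\Lambda/n .
\]
We call this the \emph{clean event}. On it, induction with \eqref{eq:end} shows that every pass starts with $U\ge\mu^*$ and that $l_x\le\mu_x\le u_x$ throughout. Also $u_x-l_x\le3\bar e_n$ after $n\ge1$ pulls.

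\begin{lemma}
\label{lem:weight}
Assume the clean event. Consider a pass that starts with ceiling $U$, and let $0<d\le U-\mu_x$. Put $n^\circ=\lceil400\Lambda n_x(d)\rceil$. After $n^\circ$ or more pulls of $x$ in the pass, $u_x-l_x\le d/2$. Moreover, if $l_{x,n}$ is the lower bound after $n$ pulls, then
\[
\sum_{0\le n<\min\{n^\circ,T\}}(U-l_{x,n})\le600\Lambda^2(U-\mu_x)\,n_x(d).
\]
\end{lemma}

\begin{proof}
For $n\ge n^\circ$ we have $\bar e_n\le d/10+d/80\le d/6$, which gives the first claim. For $n\ge1$ we have $U-l_{x,n}\le U-\mu_x+2\bar e_n$. The sum is therefore at most
\[
1+n^\circ(U-\mu_x)+8\sigma_x\sqrt{\Lambda n^\circ}+10\Lambda(1+\ln T).
\]
Put $c=(U-\mu_x)n_x(d)$. Then $c\ge d\,n_x(d)\ge\max\{1,\sigma_x\sqrt{n_x(d)}\}$, and $n^\circ\le401\Lambda n_x(d)$. The four terms are at most $c$, $401\Lambda c$, $161\Lambda c$ and $10\Lambda^2c$.
\end{proof}

\begin{lemma}
\label{lem:marks}
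In both cases of Theorem \ref{the:upper}, the expected number of marks in each pass is $O(s\log T)$.
\end{lemma}

\begin{proof}
Under Rule II there are $O(\log T)$ possible values. Once a value has been recorded $s$ times, $\beta$ is at least that value, and it is never recorded again.

Consider Rule I. Given the ceiling, the variables drawn in advance determine which of the $T$ possible scan pulls of an arm would be marked, and with what values. Call the first $\Lambda$ of these marks, or all of them if there are fewer, the \emph{candidates} of the arm. If the scan of an arm ends before one of its candidates is reached, then it ended because the key was at most $\beta$. That candidate thus has value at most $\beta$.

Consequently, at the end of a complete scan, $\beta$ is the $s$-th largest value among all candidates, or zero if there are fewer than $s$. This number does not depend on the order. By induction over the passes, the ceilings and the candidates can be defined from the variables drawn in advance alone, and they agree with the run until it halts. We condition on these variables. The order remains uniformly random.

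Rank the candidates by decreasing value, breaking ties by arm label and then by pull number. Consider a mark made on the $i$-th arm of the stream. Its value exceeds the current $\beta$. Any higher-ranked candidate of the first $i$ arms has already been recorded. For earlier arms this is because unrecorded candidates have value at most $\beta$. For the $i$-th arm it is because keys do not increase. Fewer than $s$ recorded values exceed $\beta$, so the mark is among the top $s$ candidates of the first $i$ arms.

Given the set of the first $i$ arms, the $i$-th is a uniformly random member of it. It therefore owns at most $s/i$ of these top candidates in expectation. Summing over $i$ gives at most $s(1+\ln K)$.
\end{proof}

We make two adjustments to the chain of Definition \ref{def:feasible}. Write $\epsilon_p=\theta_p-\mu^*$.
\begin{itemize}
\item If $\theta_b=1$, replace the chain by the one with $b=1$ and $\epsilon_1=\epsilon_0/2$. Each cost, strong or not, is then at most $4\sigma_x^2/(1-\mu_x)+2\le6$. Condition \eqref{F2} is preserved by \eqref{eq:mono}.
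\item If some $\epsilon_p$ is below $\epsilon_0/T$, raise the first such term to $\epsilon_0/T$ and end the chain there. No cost increases, and \eqref{F2} holds because $R\ge1$.
\end{itemize}
We may thus assume that $\theta_b<1$, that all $\epsilon_p\ge\epsilon_0/T$, and that \eqref{F1} holds with $6R$ on its right side.

\begin{lemma}
\label{lem:progress}
Fix rewards in the clean event and let $p\le b$. Suppose that pass $p$ starts with ceiling $U\le\theta_{p-1}$. The conditional probability that it is completed with a ceiling above $\theta_p$ is at most $e^{-\Lambda}$.
\end{lemma}

\begin{proof}
We may assume $U>\theta_p$. We define an accuracy $d_x$ for each arm and a target key $\tau$. Under Rule I, put $d_x=\theta_p-\mu_x$ and $\tau=\theta_p$. Under Rule II, put $\kappa=\epsilon_p/(U-\mu^*)\in[1/T,1)$ and $d_x=\kappa(U-\mu_x)$, and let $\tau$ be the possible key value in $(\kappa/2,\kappa]$.

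Call the first $\lceil400\Lambda n_x(d_x)\rceil$ possible pulls of $x$ \emph{early}. After them, $u_x-l_x\le d_x/2$ by Lemma \ref{lem:weight}. Under Rule I this gives $u_x\le\theta_p$. Under Rule II it gives $u_x-l_x\le\tau(U-l_x)$. In both cases $\key(x)\le\tau$. So only early pulls can produce marks of value above $\tau$.

Let $\gamma_x$ denote $c_x$ under Rule I and $\bar c_x$ under Rule II. Then $(U-\mu_x)n_x(d_x)=\gamma_x(U,\theta_p)$. By \eqref{eq:mono}, together with the last expression in \eqref{eq:strong} for Rule II,
\[
\frac{\gamma_x(U,\theta_p)}{R(U)}\le\frac{\gamma_x(\theta_{p-1},\theta_p)}{R(\theta_{p-1})}.
\]

Set aside the $m$ arms omitted in \eqref{F1}. They receive at most $m\Lambda$ marks in total. The marking decisions for all early pulls of the other arms are independent. By Lemma \ref{lem:weight}, their probabilities sum to at most
\[
\frac{m+1}{2^{15}\Lambda}\cdot600\Lambda^2\cdot6\le\frac{(m+1)\Lambda}8 .
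\]
By Chernoff's bound, $(m+1)\Lambda$ or more of them succeed with probability at most $(e/8)^{(m+1)\Lambda}\le e^{-\Lambda}$. Otherwise fewer than $s$ marks have value above $\tau$, and $\beta\le\tau$ throughout the pass.

Under Rule I, this is the claim. Under Rule II, we have $l_x\le\mu^*\le U$, so every discarded arm satisfies $u_x\le(1-\kappa)\mu^*+\kappa U=\theta_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:upper}]
The failure of the clean event and the failures in Lemma \ref{lem:progress} contribute $O(1)$ to the regret. We bound the three kinds of pulls on the clean event.

\emph{Scan pulls.} Since $0\le l_x\le\mu_x$ and $\mu^*\le U$, a scan pull with marking probability $\pi$ has gap
\[
\Delta_x\le\frac{\mu^*}U(U-l_x)=\frac{2^{15}\Lambda\pi}{m+1}\cdot\frac{\mu^*R(U)}U\le\frac{2^{15}\Lambda R^*}{m+1}\,\pi .
\]
The expected sum of $\pi$ over all scan pulls equals the expected number of marks. By Lemma \ref{lem:marks}, scan pulls contribute $O(B\Lambda^3R^*)$.

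\emph{Deferred pulls.} If $x^*\in\mathcal P$, the pulled arm has $u_x\ge u_{x^*}\ge\mu^*$. If $x^*$ was discarded, the pulled arm has $u_x>U\ge u_{x^*}\ge\mu^*$. In both cases $u_x-l_x\ge\Delta_x$. By Lemma \ref{lem:weight}, a suboptimal arm receives $O(\Lambda n_x(\Delta_x))$ deferred pulls in a pass, at a cost of $O(\Lambda(\sigma_x^2/\Delta_x+1))$. Arms with $\Delta_x\le R^*/T$ cost at most $R^*$ over the whole game. By \eqref{F3} and $K\le R^*$, the remaining arms cost $O(B\Lambda R^*)$.

\emph{Champion pulls.} Suppose that all passes are completed and that no failure in Lemma \ref{lem:progress} occurs. The final ceiling then satisfies $U\le\theta_b<1$. Consider the last pass in which the ceiling strictly decreased. By \eqref{eq:end}, the upper bound of $x^*$ fell to at most $U$ in that pass. So for some $n$,
\[
\mu^*+e_n\le\bar r_n+2e_n\le U\le\mu^*+\epsilon_b .
\]
At that time $l_{x^*}\ge\mu^*-2e_n\ge\mu^*-2\epsilon_b$. Hence $\Delta_y\le\min\{2\epsilon_b,\mu^*\}$. This minimum is at most $4\epsilon_b\mu^*/\theta_b$: use the first term if $\theta_b\le2\mu^*$, and the second otherwise. By \eqref{F2}, $T\Delta_y\le4\mu^*R(\theta_b)/\theta_b\le4R^*$.
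\end{proof}

\section{Proofs of Variance-Dependent and First-Order Bounds}
\label{app:classes}

We describe chains by $\epsilon_p=\theta_p-\mu^*$, so that $\epsilon_0=1-\mu^*$. For the upper bounds we may assume $0<\mu^*<1$. If $\mu^*=0$ there is no regret. If $\mu^*=1$, mix every arm with a point mass at zero of vanishing weight. The regret and the stated bounds are continuous in this weight. Only the hypothesis on the variances in Theorem \ref{the:variance} is affected, and the budget chosen below leaves room for this.

\subsection{Proof of Theorem \ref{the:variance}}

For $\rho\ge K$, let $f(\epsilon)=\sqrt{W\epsilon/\rho}$, $g(\epsilon)=K\epsilon/\rho$ and $F_\rho=\max\{f,g\}$. Both maps are nondecreasing, so the $B$-fold iterate $F_\rho^B$ is the maximum over all compositions of $B$ maps from $\{f,g\}$. Since $g\circ f=(K/\rho)f\le\sqrt{K/\rho}\,f=f\circ g$, it is best to apply all copies of $g$ first. Thus
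\[
F^B_\rho(1)=\max_{0\le j\le B}(W/\rho)^{1-2^{-j}}(K/\rho)^{(B-j)2^{-j}} .
\]
Comparing the $j$-th term with $\rho/T$ and raising both to the power $2^j$ gives
\begin{equation}
\label{eq:solve}
F_\rho^B(1)\le\rho/T\quad\Longleftrightarrow\quad\rho\ge\Phi_B(W).
\end{equation}
Note also that $\Phi_B(W)\ge K$, by the term $j=0$.

\paragraph{Upper bound.}
Let $\rho=\sqrt{VT}+\Phi_B(W)$, and use the constant budget $3\rho$. The sum in \eqref{F3} is at most $VT/(3\rho)\le\rho$. Put $\epsilon_p=F_\rho(\epsilon_{p-1})$, stopping as soon as a term is at most $\rho/T$. By \eqref{eq:solve}, this takes at most $B$ steps, and then \eqref{F2} holds. The chain is nonincreasing, because $\epsilon>\rho/T\ge W/\rho$ implies $F_\rho(\epsilon)\le\epsilon$. Omit the $m$ arms of largest variance. By \eqref{eq:strong}, the remaining strong costs sum to at most
\[
\epsilon_{p-1}\big(W/\epsilon_p^2+K/\epsilon_p\big)\le2\rho .
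\]
The budget is strongly feasible, and Theorem \ref{the:upper} applies.

\paragraph{Lower bound.}
Let $R$ be the worst-case regret of the algorithm on the class. The class contains the instances where one arm always pays $1$ and the others pay $0$. Choosing that arm uniformly shows that $R=\Omega(K)$. It therefore suffices to bound $\rho=\Gamma\max\{R,K\}$ from below.

Put $v_{K+1}=0$, and let arm $i$ of $\nu$ be uniform on $\{\frac12\pm\sqrt{v_{i+1}}\}$. All of $\mathcal N(\nu)$ lies in the class, since the replaced arm has variance at most $v_1=1/4$. By Theorem \ref{the:lower}, the constant budget $\rho$ is $(B,m^*)$-feasible for $\nu$. With $W=V_{m^*+1}$, condition \eqref{F1} reads
\[
\epsilon_{p-1}\big(W/\epsilon_p^2+(K-m^*)/\epsilon_p\big)\le\rho .
\]
Hence $\epsilon_p\ge F_{2\rho}(\epsilon_{p-1})$. We have $\epsilon_0=1/2$, $F_{2\rho}(\epsilon/2)\ge F_{2\rho}(\epsilon)/2$ and $F_{2\rho}(1)\le1$. With \eqref{F2}, these give
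\[
F_{2\rho}^B(1)\le F_{2\rho}^b(1)\le2\epsilon_b\le2\rho/T .
\]
By \eqref{eq:solve}, $2\rho\ge\Phi_B(W)$.

Now raise the deterministic reward of arm $K$ to $\frac12+d$, where $d=\frac12\sqrt{V/T}\le\frac14$. This instance is regular, and its neighborhood also lies in the class. Condition \eqref{F3} for it gives $\rho\ge Td$ or $\rho\ge V_1/d$. Since $V_1\ge V/2$, both imply $\rho\ge\frac12\sqrt{VT}$. \qed

\subsection{Proof of Theorem \ref{the:first}}

All three upper bounds use Rule II with $m=0$.

\paragraph{Parts (a) and (b).}
Write $z_p=\epsilon_p/\epsilon_0$. We have $\sigma_x^2\le1-\mu_x=\Delta_x+\epsilon_0$, and $(\Delta_x+\epsilon_0)/(\Delta_x+\epsilon)\le\epsilon_0/\epsilon$ for $\epsilon\le\epsilon_0$. By \eqref{eq:strong}, the left sides of \eqref{F1}, \eqref{F2} and \eqref{F3} are respectively at most
\[
2Kz_{p-1}/z_p^2,\qquad L^*z_b,\qquad K+KL^*/R(\mu^*).
\]
We use the identity $1/\alpha_B=2-2^{-B}$.

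For (a), put $\rho=K(L/K)^{\alpha_B}$, $R\equiv2\rho$, and $z_p=(K/\rho)^{1-2^{-p}}$ for $0\le p\le B$. The first quantity equals $2\rho$, and the second is at most $\rho$. The third is at most $2\rho$, because $\rho\ge\max\{K,\sqrt{KL}\}$.

For (b), put
\[
R(\theta)=8K\max\{1,T(1-\theta)/K\}^{\alpha_{B-1}},\qquad \rho=R(\mu^*)/8,
\]
and let $z_p=\frac12(K/\rho)^{1-2^{1-p}}$ for $p\in[B]$. Then $z_1=1/2$, so the first step costs at most $8K=R(1)$. For $p\ge1$ we have $T(1-\theta_p)\ge L^*/2$, so $R(\theta_p)\ge4\rho$. Each later step costs at most $4\rho$, and $L^*z_B\le\rho$. Condition \eqref{F3} holds because $\rho\ge\max\{K,\sqrt{KL^*}\}$.

\paragraph{Part (c).}
Put $\rho=K^{1-\alpha_B}T^{\alpha_B}\ge\sqrt{KT}$ and $R(\theta)=K+\rho\sqrt\theta$. Here we parametrize a level by $z=(\theta-\mu^*)/\sqrt\theta$, which increases continuously from $0$ to $z_0\le1$ as $\theta$ goes from $\mu^*$ to $1$. Since $\sigma_x^2\le\mu^*$, step $p$ has strong cost at most
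\[
K\epsilon_{p-1}\theta_p/\epsilon_p^2=\sqrt{\theta_{p-1}}\,Kz_{p-1}/z_p^2 .
\]
Put $z_p=\sqrt{Kz_{p-1}/\rho}$, stopping as soon as a term is at most $\rho/T$. The chain is nonincreasing because $\rho/T\ge K/\rho$. It stops within $B$ steps because $(K/\rho)^{1-2^{-B}}=\rho/T$. This gives \eqref{F1} and \eqref{F2}. The sum in \eqref{F3} is at most $K\mu^*T/R(\mu^*)\le R(\mu^*)$.

\paragraph{Lower bound.}
Let all arms of $\nu$ be Bernoulli with mean $1-L/T$, and write $z_p=\epsilon_p/\epsilon_0$ again. Define a budget by $R(1)=R_0$ and $R(\theta)=R_1$ for $\theta<1$. The algorithm meets it on $\mathcal N(\nu)$, so $\Gamma R$ is $(B,m^*)$-feasible for $\nu$.

Each variance is at least $\epsilon_0/2$, and $K-m^*\ge K/2$. So step $p$ costs at least $Kz_{p-1}/(4z_p^2)$. By \eqref{F1}, $z_p\ge y_p$, where
\[
y_0=1,\qquad y_1=\sqrt{\frac K{4\Gamma R_0}},\qquad y_p=\sqrt{\frac{Ky_{p-1}}{4\Gamma R_1}}\quad(p\ge2).
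\]
This sequence is nonincreasing, since $K/(4\Gamma R_1)\le y_1\le1$. Condition \eqref{F2} now gives
\[
\Gamma R_1\ge Lz_b\ge Ly_B\ge\frac L{4\Gamma}\Big(\frac K{R_1}\Big)^{1-2^{1-B}}\Big(\frac K{R_0}\Big)^{2^{-B}},
\]
which rearranges to \eqref{eq:tradeoff}. \qed

\end{document}
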